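# Classical Sample Cost of Spectral Filtering in Quantum Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affordable spectral filter turns a constant number of copies of a quantum generative model into one sample of a filtered distribution. We ask how many samples of the unfiltered model the best classical post-processing needs to do the same when all input amplitudes are nonnegative. We answer this for magnitude and phase filters on every finite abelian group. Either the filter is close to one of an explicit list of classical convolutions, and one sample suffices, or the cost is of order $N/\log(2N/B)$. Here $N$ is the number of outcomes and $B$ counts the frequencies transmitted above a constant threshold, which may differ between the upper and lower bounds. For the Gaussian low-pass of width $\sigma$, the cost at accuracy $\epsilon$ is $\Theta\big(N/[\epsilon^2\log(2N/\sigma\epsilon)]\big)$, even on inputs whose spectrum is also real. A magnitude filter can therefore create an exponential quantum-classical separation in sample cost without any spectral phase in the input.

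## I. Introduction

A Born machine stores a distribution in the amplitudes of a quantum state. Belis et al. [1] proposed regularizing such a model by damping the high frequencies of its amplitudes before measurement. Roth [2] compared this operation with convolving measured samples against a probability kernel. He concluded that an affordable magnitude filter creates no quantum-classical separation: its output either has few Fourier modes or owes any separation to the spectral phase of the input.

As Ref. [2] notes, convolution is a restricted competitor. It uses one input sample per output sample, whereas a general competitor can collect many samples and process them nonlinearly. If the amplitudes are nonnegative, the samples determine the state, so this competitor eventually succeeds. In this work, we ask how many samples it needs.

We find that one sample suffices if the filter is nearly a classical convolution, and that otherwise the competitor needs almost as many samples as there are outcomes. The only saving is a logarithm, set by the fraction of frequencies that the filter transmits. The compactness and gap estimates of Ref. [2] are unaffected, but their interpretation does not extend to general post-processing.

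The closest earlier result is complement sampling, due to Benedetti, Buhrman and Weggemans [3]. They show that the Grover reflection, which is one particular phase filter, does with one quantum sample what takes $\Omega(N)$ classical samples. Quantum Bernoulli factories [4] give earlier advantages of this sample-to-sample type. We determine all the magnitude and phase filters that give an exponential advantage, and its size.

The rate $N/\log N$ is familiar from estimating entropy, power sums and the Hellinger distance [5–8]. We borrow moment matching from that literature, and at fixed accuracy our lower bound for $B\le\sqrt N$ is essentially its two-prior argument. That argument compares two nearly indistinguishable experiments and stops at $N/\log N$. To go further, we use the fact that a sampler's output probabilities are *nonnegative* combinations of likelihoods. Aaronson and Chen [9] used positivity in a similar spirit for Fourier sampling in the query model.

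Section II defines the sample cost, Sec. III states the bounds and the classification, and Sec. IV evaluates them for standard filters. Section V discusses their scope. All proofs not given in the text are in the appendices.

## II. Framework

### A. Spectral Filters

Let $G$ be an abelian group of order $N$ with characters $\chi_k$, where $\chi_0=1$. The main cases are $\mathbb Z_N$ and $\mathbb Z_2^n$. We write $\hat f(k)=\sum_uf(u)\chi_k(u)^*$ for the Fourier transform, $\star$ for convolution, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E_x$ for the uniform average over $G$.

A filter is a function $g$ of the frequency with $\|g\|_\infty=1$. It acts on amplitudes by convolution with the kernel $h$ satisfying $\hat h=g$. Following Ref. [2], we consider *magnitude filters*, with $0\le g\le1$ and $g(0)=1$, and *phase filters*, with $|g|\equiv1$. We assume no symmetry or monotonicity. The *bandwidth* at threshold $\delta$ is
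$$B_\delta=\#\{k:|g(k)|>\delta\}.$$

The inputs are the *phase-free* states $\sum_x\sqrt{p(x)}\,|x\rangle$. Filtering and post-selecting produces
$$p_g(x)=\frac{|(h\star\sqrt p)(x)|^2}{p_{\rm succ}},\qquad p_{\rm succ}=\|h\star\sqrt p\|^2 .$$
Fix $p^\star\in(0,1)$ and call $p$ *affordable* if $p_{\rm succ}\ge p^\star$. The coherent route then uses at most $1/p^\star$ copies of the state per sample, on average.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $p^\star$, and $C$ may change from line to line.

### B. The Classical Competitor

**Definition 1 (Sample cost).** $S(g;\epsilon)$ is the least $S$ for which some randomized map $G^S\to G$ has the following property. For every affordable $p$, its output on $S$ independent samples of $p$ has a law within total-variation distance $\epsilon$ of $p_g$.

The competitor knows $g$, has unlimited computing time, and must produce only one sample. Bounding the expected number of samples would give the same orders at fixed accuracy, by Markov's inequality.

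**Definition 2 (Elementary filters).** A filter is *elementary* if $g=\mathbf 1_{\{k=0\}}$, or if
$$g(k)=e^{i\varphi}\chi_k(u)^*\big[\cos\theta+i\sin\theta\,\chi_k(v)\big]\tag{1}$$
for some real $\varphi,\theta$ and some $u,v\in G$ with $2v=0$.

The first filter returns the uniform distribution. On phase-free inputs, the second returns
$$p_g(x)=\cos^2\theta\;p(x-u)+\sin^2\theta\;p(x-u-v),$$
because its two terms are in quadrature. Both are convolutions of $p$ with a fixed probability kernel.

## III. Results

### A. A Universal Post-Processor

**Proposition 1 (Upper bound).** For every filter and every $0<\epsilon\le1$,
$$S(g;\epsilon)\le\frac{CN}{\epsilon^2\log(2N/\epsilon B)},\tag{2}$$
where $B$ may be taken to be either $\sum_k|g(k)|^2$ or $B_{\epsilon\sqrt{p^\star}/4}$.

The procedure estimates each amplitude, filters the estimates, and samples from the result (Appendix A). The bias of an amplitude estimate can be reduced by a factor $\sqrt d$ at the price of multiplying its variance by $e^{2d}$. The filter passes only a fraction $B/N$ of this noise, which allows $d$ to be logarithmic in $N/B$.

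### B. Witnesses of Interference

The lower bounds depend on the filter through its *interference matrix*,
$$Q(u,v)=\mathrm{Re}\,[h(u)h(v)^*]\quad(u\ne v),\qquad Q(u,u)=0 .$$
We construct random inputs whose mean amplitudes follow an arbitrary field $s$, while the samples barely depend on $s$.

**Lemma 1 (Hidden amplitudes).** Let $|g(0)|=1$, let $d$ be an integer with $2\le d\le N^{1/4}$, and suppose that $S(g;\epsilon)\le N/(128d)$. There are numbers $m_0,\Delta,\bar t\in[1/C,C]$ for which the following holds. For $s\in\mathbb R^G$, put $m=m_0+\Delta s$ and
$$f_x(s)=\bar t\,\|h\|^2+\sum_{u,v}Q(u,v)\,m_{x-u}m_{x-v},\qquad P(s)=\mathbb E_xf_x(s).\tag{3}$$
Then there are functions
$$F_x(s)=\sum_\alpha W_{x\alpha}\prod_{y\in G}(1+\ell_{\alpha y}s_y),\qquad W_{x\alpha}\ge0,\quad|\ell_{\alpha y}|\le\kappa\equiv Ce^{-d/3},\tag{4}$$
such that, on $[-1,1]^G$, we have $F_x\ge0$, $\mathbb E_xF_x=1$, $\frac14\le P\le2$, and
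$$\mathbb E_x\big|P(s)F_x(s)-f_x(s)\big|\le4\epsilon+CN^{-1/4}.\tag{5}$$

The proof is in Appendix B. Here $F_x/N$ is the competitor's output distribution and $f_x$ is the mean filtered intensity. Equation (4) restricts the competitor in two ways. Its output responds only weakly to each site. Also, along any direction $c$ with $\kappa\|c\|^2\ll1$, it is nearly a positive mixture of exponentials. The intensity is quadratic along such a direction, and no quadratic with nonzero curvature is a positive mixture of exponentials.

**Proposition 2 (Witnesses).** For every $\eta>0$ there are $\epsilon_0,c_0,N_0>0$, depending only on $\eta$ and $p^\star$, such that the following statements hold when $|g(0)|=1$ and $N\ge N_0$.

**(a)** *Local response.* If some row $Q_u=Q(u,\cdot)$ has $|\hat Q_u(k)|\ge\eta$ at some $k$, then $S(g;\epsilon_0)\ge c_0N$.

**(b)** *Curvature.* Let $1\le w\le\sqrt N$. If some real $c$ satisfies
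$$\tfrac1N\textstyle\sum_k|\hat c(k)|\le1,\qquad\|c\|^2\le w,\qquad|\langle c,Qc\rangle|\ge\eta,$$
then $S(g;\epsilon_0)\ge c_0N/\log(2w)$.

**(c)** *Global response.* If $\big|\sum_u\hat Q_u(k)\big|\ge\eta$ at some $k\ne0$, then $S(g;\epsilon_0)\ge c_0N/\log N$.

The three parts are proved in Appendix C.

### C. Classification of Filters

Appendix D shows that every magnitude or phase filter far from the elementary ones has a witness of the appropriate strength. This gives the main result.

**Theorem 1 (Classification).** Let $g$ be a magnitude or phase filter on a finite abelian group of order $N$, and let $0<\delta<1$.

**(I)** If $g$ is within $\delta$ of an elementary filter in the supremum norm, then $S(g;\delta/\sqrt{p^\star})\le1$.

**(II)** Otherwise, for $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,
$$\frac{c_0N}{\log(2N/B_\delta)}\;\le\;S(g;\epsilon)\;\le\;\frac{CN}{\epsilon^2\log\big(2N/B_{\epsilon\sqrt{p^\star}/4}\big)}.\tag{6}$$
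The positive constants $c_0,\epsilon_0,N_0$ depend only on $\delta$ and $p^\star$.

In particular, there is no intermediate regime. Suppose that a sequence of such filters can be imitated with $o(N/\log N)$ samples at every fixed accuracy. Then its distance from the elementary filters tends to zero, and one sample followed by a fixed convolution already achieves vanishing error.

### D. The Cost of Erasing Phases

The numerical experiments of Ref. [2] show that the phases of a trained model spoil the smoothing, and that erasing them largely restores it. One might hope to perform this erasure physically, by acting jointly on several copies.

**Corollary 1.** Consider quantum procedures that receive copies of $\sum_x\sqrt{p(x)}e^{i\varphi_x}|x\rangle$, with $p$ affordable and the phases arbitrary and unknown. The number of copies needed to sample the phase-free output $p_g$ to accuracy $\epsilon$ is exactly $S(g;\epsilon)$.

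*Proof.* Measuring each copy gives the upper bound. For the lower bound, average $S$ copies over independent uniform phases. The result is obtained by drawing $S$ samples of $p$ and preparing the uniform superposition of their orderings. Any procedure on this state is a randomized map of those samples. ∎

## IV. Examples

In Secs. IV A and IV C, the accuracy is a sufficiently small constant.

### A. Ideal Filters and Phase Filters

Let $g$ be the indicator of any set of $B$ frequencies containing $0$. The cost is zero for $B=1$ and one for $B=N$. In all other cases $g$ is at distance at least $1$ from the elementary filters, so
$$S=\Theta\!\left(\frac N{\log(2N/B)}\right),\qquad2\le B\le N-1 .$$
The shape of the passband is irrelevant, and removing a single nonzero frequency costs $\Theta(N)$.

A phase filter has $B_\delta=N$. It therefore costs $\Theta(N)$ whenever it is bounded away from the family (1).

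### B. Gaussian Low-Pass

For the main example of Ref. [2], we also obtain the sharp dependence on the accuracy (Appendix E).

**Theorem 2 (Gaussian low-pass).** Let $N\ge N_0$ be a power of two, and let $g(k)=e^{-k^2/2\sigma^2}$ on $\mathbb Z_N$, where $-N/2\le k<N/2$. Uniformly over $1\le\sigma\le N$ and $0<\epsilon\le\epsilon_0$,
$$S(g;\epsilon)=\Theta\!\left(\frac N{\epsilon^2\log(2N/\sigma\epsilon)}\right).\tag{7}$$
All constants depend only on $p^\star$. The lower bound holds even under the promise $p(x)=p(-x)$.

Under this promise the amplitudes are nonnegative and their spectrum is real. Such inputs are phase-trivial in the sense of Ref. [2], and the phase certificate defined there vanishes on them.

For $\sigma=O(1)$, the output is also approximated by $O(1)$ Fourier coefficients, from which Ref. [2] builds an efficient sampler. Theorem 2 shows that obtaining those coefficients from the unfiltered model takes $\Omega(N/\log N)$ samples.

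### C. Bit-Flip Filter on the Hypercube

Let $g(k)=(1-2\eta)^{|k|}$ on $\mathbb Z_2^n$, with flip rate $\eta\le\frac14$, as in Refs. [1, 2]. Theorem 1 gives three regimes.

- If $n\eta\to0$, then $\|g-1\|_\infty\le2n\eta$, and one sample suffices.
- If $n\eta$ tends to a positive constant, then $g$ is bounded away from zero and from the elementary filters. The cost is $\Theta(2^n)$.
- If $n\eta\to\infty$, then $B_\delta=2^{o(n)}$ for each fixed $\delta$, and the cost is $\Theta(2^n/n)$.

The same multiplier applied to probabilities costs one sample at every flip rate [1].

## V. Discussion and Conclusion

When both routes are charged for preparations of an unknown model, every magnitude or phase filter bounded away from the elementary ones has an exponential advantage over classical post-processing. The costs of magnitude and phase filters differ by at most a logarithm. The procedure of Appendix A also learns $p_g$ to accuracy $O(\sqrt\epsilon)$. Hence, whenever the two sides of Eq. (6) match, producing one sample is as expensive as learning the whole filtered distribution.

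These are separations in sample cost. The hard inputs are rough random distributions, and we do not claim that small trained circuits prepare them. A competitor that is given the circuit or its amplitudes is outside the model. For filters that are neither magnitude nor phase filters, Propositions 1 and 2 still apply under their stated hypotheses, but we have not shown that they match. We have determined the dependence on $\epsilon$ only for the Gaussian family.

## Appendix A: The Upper Bound

For a vector $v\ne0$, let $\pi(v)=|v|^2/\|v\|^2$, and let $\pi(0)$ be uniform. We use two estimates:
$$\mathrm{TV}\big(\pi(v+\zeta),\pi(v)\big)\le\frac{\|\zeta\|}{\|v\|},\tag{A1}$$
$$\Big\|\pi(v+\zeta)-\pi(v)-\frac2{\|v\|^2}\big[\mathrm{Re}(v^*\zeta)-\pi(v)\,\mathrm{Re}\langle v,\zeta\rangle\big]\Big\|_1\le C\frac{\|\zeta\|^2}{\|v\|^2}.\tag{A2}$$
Here $v^*\zeta$ is the pointwise product. The first estimate holds because total variation is at most the trace distance, which is the sine of the angle between the vectors. The second follows by expanding the denominator when $\|\zeta\|\le\|v\|/2$, and from the triangle inequality otherwise.

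The next lemma adapts the Poisson smoothing of Orlitsky, Suresh and Wu [10].

**Lemma 2.** For every $d\ge1$ there is a real function $Y$ such that, for all $\mu\ge0$ and $n\sim\mathrm{Poi}(\mu)$,
$$|\mathbb EY(n)-\sqrt\mu|\le\frac1{2\sqrt d},\qquad\mathrm{Var}\,Y(n)\le e^{2d}.$$

*Proof.* Start from
$$\sqrt\mu=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-r\mu})\,r^{-3/2}\,\mathrm dr .$$
Define $Y(n)$ by replacing $e^{-r\mu}$ with
$$E_r(n)=\begin{cases}(1-r)^n,&r\le1,\\[2pt](1-r)^n\displaystyle\int_0^{d/r}e^{-v}\frac{v^n}{n!}\,\mathrm dv,&r>1.\end{cases}$$

For $r\le1$, the mean of $E_r$ is $e^{-r\mu}$ and its variance is $e^{-\mu(2r-r^2)}(1-e^{-\mu r^2})\le\mu r^2e^{-\mu r}$.

For $r>1$, we have $|E_r|\le e^d$, and in terms of the Bessel function $J_0$,
$$\mathbb EE_r(n)=e^{-\mu}\int_0^{d/r}e^{-v}J_0\big(2\sqrt{(r-1)\mu v}\big)\,\mathrm dv .$$
With upper limit $\infty$, this expression equals $e^{-r\mu}$. Since $|J_0|\le1$, the bias of $E_r$ is at most $e^{-d/r}$.

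Integrating over $r$ bounds the bias of $Y$ by $1/(2\sqrt d)$. Minkowski's inequality bounds its standard deviation by $1/\sqrt2+e^d/\sqrt\pi\le e^d$. ∎

*Proof of Proposition 1.* First let $B=\sum_k|g(k)|^2=N\|h\|^2$. For a large constant $A$, put
$$d=\max\Big\{1,\tfrac13\log\frac N{\epsilon B}\Big\},\qquad M=\Big\lceil\frac{AN}{\epsilon^2d}\Big\rceil .$$
Draw $\mathrm{Poi}(M)$ samples. Aborting when more than $2M$ are requested costs an error of at most $1/M\le\epsilon/A$. The counts $n_y\sim\mathrm{Poi}(Mp(y))$ are independent. Set $\tilde a_y=Y(n_y)/\sqrt M$ and output a sample of $\pi(h\star\tilde a)$.

Write $h\star\tilde a=v+\zeta$, with $v$ deterministic and $\mathbb E\zeta=0$. By Lemma 2,
$$\|v-h\star\sqrt p\|\le\sqrt{\frac N{4dM}}\le\frac\epsilon{2\sqrt A},\qquad\mathbb E\|\zeta\|^2\le\frac{Be^{2d}}M\le\frac{e^3\epsilon}A .$$
Apply Eq. (A1) to the bias. Apply Eq. (A2) to $\zeta$, noting that the linear term has mean zero. The total error is at most $\epsilon/2$ when $A$ is large, which proves Eq. (2).

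For the second choice of $B$, run the procedure with $g\mathbf 1_{\{|g|>\delta\}}$, where $\delta=\epsilon\sqrt{p^\star}/4$. This adds at most $\delta$ to the bias, and hence at most $\epsilon/4$ to the error. ∎

## Appendix B: Hiding the Amplitudes

We need a form of moment matching that controls the likelihood ratio of every count, including the rare ones.

**Lemma 3.** For each integer $d\ge2$ there are a probability measure $\nu$ and a signed measure $\tau$, both finitely supported in $[0,2d^2]$, with $|\tau|\le\nu$ and
$$\int z\,\mathrm d\nu\le C,\qquad\int\mathrm d\tau=\int z\,\mathrm d\tau=0,\qquad\frac1C\le\int\sqrt z\,\mathrm d\tau\le C .$$
Moreover, for every $n\ge0$,
$$\Big|\int\mathrm{Poi}\big(\tfrac z{16d};n\big)\,\mathrm d\tau\Big|\le Ce^{-d/3}\int\mathrm{Poi}\big(\tfrac z{16d};n\big)\,\mathrm d\nu .\tag{B1}$$

*Proof.* Let $\mathcal Z=\{2,3\}\cup\{1,4,\dots,d^2\}$. Put $w_0=1$, and for $z\in\mathcal Z$ put
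$$w_z=-\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}.$$
By Lagrange interpolation, $\tau_0=\sum_zw_z\delta_z$ annihilates all polynomials of degree at most $d$.

*Size of the weights.* We have
$$\prod_{i\le d,\;i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2,$$
so $|w_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights $w_2$ and $w_3$ are bounded, because $\prod_i|1-z/i^2|$ has a nonzero limit for $z=2,3$. Hence $\sum_z(1+z)|w_z|\le C$.

*The square root.* Partial fractions give $\sum_zw_z/(z+r)=r^{-1}\prod_{z\in\mathcal Z}(1+r/z)^{-1}$. Combine this with $\sqrt z=\frac1\pi\int_0^\infty\frac z{z+r}r^{-1/2}\,\mathrm dr$ and $\sum_{z\in\mathcal Z}1/z<3$ to get
$$-\int\sqrt z\,\mathrm d\tau_0=\frac1\pi\int_0^\infty\frac{r^{-1/2}\,\mathrm dr}{\prod_{z\in\mathcal Z}(1+r/z)}\ge\frac1{\sqrt{3\pi}} .$$

*The counts.* Put $\mu=d/16$ and expand the Poisson probability in powers of $z$. Terms of degree at most $d$ cancel, so
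$$\Big|\int\mathrm{Poi}\big(\tfrac z{16d};n\big)\,\mathrm d\tau_0\Big|\le C\sum_{i:\,n+i>d}\frac{\mu^{n+i}}{n!\,i!}\le C2^{-d}e^{4\mu}\,\mathrm{Poi}(2\mu;n).$$

Finally, take $\nu=(|\tau_0|+d^{-2}\delta_{2d^2})/D$ and $\tau=-\tau_0/D$, where $D\in[1,C]$ normalizes $\nu$. The added atom has Poisson mean $2\mu$. It yields Eq. (B1), since $d^22^{-d}e^{d/4}\le Ce^{-d/3}$. ∎

*Proof of Lemma 1.* Fix a small constant $\rho\le\frac12$. Given $s\in[-1,1]^G$, choose the weights $t_y$ independently. With probability $1-\rho$ set $t_y=1$, and otherwise draw $t_y$ from $\nu+s_y\tau$. Then $\bar t=\mathbb Et_y$ does not depend on $s$, and
$$\mathbb E\sqrt{t_y}=m_y=m_0+\Delta s_y\ge1-\rho,\qquad\Delta=\rho\int\sqrt z\,\mathrm d\tau .$$
Since $1-\rho\le\bar t\le1+C\rho$, we can choose $\rho$ so that $\bar t\le2$ and $(1-\rho)^2/\bar t\ge(1+p^\star)/2$. The input is $p=t/T$, where $T=\sum_yt_y$. If $T=0$, take $p$ uniform.

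*The quantum output.* Let $X_x=|(h\star\sqrt t)(x)|^2$ and $\bar X=\mathbb E_xX_x$, so that $X_x=N\bar Xp_g(x)$. By independence,
$$\mathbb EX_x=|(h\star m)(x)|^2+\sum_u|h(u)|^2(\bar t-m_{x-u}^2)=f_x(s).\tag{B2}$$
Because $|g(0)|=\|g\|_\infty=1$, we have $(1-\rho)^2\le P\le\bar t$.

Write $\sqrt t=m+\xi$. Then $N\bar X=\langle m+\xi,M(m+\xi)\rangle$ for a real symmetric matrix $M$ of norm at most one. The $\xi_y$ are independent and centered, with $\mathbb E\xi_y^2\le2$ and $\mathbb E\xi_y^4\le4d^2$. The terms linear and quadratic in $\xi$ therefore have variance $O(d^2N)$, and so does $T$.

By Chebyshev's inequality, $T\ge N/4$ and $p_{\rm succ}=N\bar X/T\ge p^\star$, except with probability $O(d^2/N)$. In addition,
$$\mathbb E_x\big|PN\,\mathbb Ep_g(x)-f_x\big|\le\mathbb E|P-\bar X|=O(d/\sqrt N).\tag{B3}$$

*The classical output.* Observe independent counts $n_y\sim\mathrm{Poi}(t_y/16d)$. If their total is at least $S(g;\epsilon)$, list the observed points in random order and give the first $S(g;\epsilon)$ to the competitor. Given $t$, these are independent samples of $p$. Otherwise output anything. When $T\ge N/4$, this second case has probability $O(d/N)$.

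Let $F_x(s)/N$ be the overall probability of outputting $x$. Then
$$\mathbb E_x|F_x-N\,\mathbb Ep_g(x)|\le2\epsilon+O(d^2/N),$$
which together with Eq. (B3) gives Eq. (5).

After averaging over $t$, the counts remain independent. By Eq. (B1), their laws have the form $q(n)(1+\ell(n)s_y)$ with $|\ell|\le\kappa$. Summing over count vectors $\alpha$ gives Eq. (4). ∎

## Appendix C: Proof of Proposition 2

In each part we assume $S(g;\epsilon)\le N/(128d)$ and reach a contradiction for a suitable $d$ with $\kappa\le\frac12$. Write $\epsilon'=4\epsilon+CN^{-1/4}$.

The identity (B2) for $f_x$ and Cauchy–Schwarz give, for any two real fields $s,s'$,
$$\mathbb E_x|f_x(s)-f_x(s')|\le\tfrac2N\|m-m'\|\,\|m+m'\|.\tag{C1}$$
In particular, $|P(s)-P(s')|\le C\|s-s'\|/\sqrt N$ on $[-1,1]^G$.

**Part (a).** Fix $b\in[-1,1]^G$ and let $s=(b+r)/2$, where the $r_y$ are independent uniform signs. Given $x$, flip $r_{x-u}$. This preserves the law of $s$. It changes $F_x$ by a factor $1+O(\kappa)$ and $P$ by $O(N^{-1/2})$. By Eq. (3), it changes $f_x$ by $\pm2\Delta(Q_u\star m)(x)$.

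Applying Eq. (5) before and after the flip gives
$$\mathbb E_r\mathbb E_x|(Q_u\star m)(x)|\le C(\epsilon'+\kappa).$$
By Jensen's inequality, we may replace $m$ with its mean $m_0+\Delta b/2$. Comparing the results for $b$ and $-b$ gives $\mathbb E_x|(Q_u\star b)(x)|\le C(\epsilon'+\kappa)$.

Now take $b=\mathrm{Re}\,\chi_k$ and $b=\mathrm{Im}\,\chi_k$. It follows that $\eta\le|\hat Q_u(k)|\le C(\epsilon'+\kappa)$. This is false for small $\epsilon$, large $N$, and a large constant $d$.

**Part (b).** We find five collinear fields at which the competitor is accurate, and then test positivity there. Assume $\kappa w\le1$.

*Step 1: a prior that tolerates shifts.* Let $Z$ be the centered real Gaussian field with covariance
$$\mathbb EZ_yZ_{y'}=\tfrac1N\textstyle\sum_k|\hat c(k)|\,\chi_k(y-y').$$
Each $Z_y$ has variance at most one. The vector $c^x(y)=c(x-y)$ lies in the range of the covariance, and its squared Cameron–Martin norm is $\frac1N\sum_k|\hat c(k)|\le1$. The density of $Z+jc^x$ relative to $Z$ thus has second moment at most $e^{j^2}$. For $|j|\le2$ and every event $\mathcal A$, Cauchy–Schwarz gives
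$$\Pr[Z+jc^x\in\mathcal A]\le e^2\Pr[Z\in\mathcal A]^{1/2}.\tag{C2}$$

*Step 2: five accurate points.* Fix a smooth compactly supported $\phi:\mathbb R\to[-1,1]$ with $\phi(z)=z$ for $|z|\le\frac12$. For $0<\beta\le1$, define
$$V_x(Z)=P(\phi(\beta Z))\,F_x(\phi(\beta Z)),$$
where $\phi$ acts coordinatewise. Gaussian tails give $\mathbb E|\phi(\beta Z_y)-\beta Z_y|^2\le Ce^{-1/(16\beta^2)}$. By Eqs. (5) and (C1),
$$\mathbb E_Z\mathbb E_x|V_x(Z)-f_x(\beta Z)|\le\epsilon_1\equiv\epsilon'+Ce^{-1/(32\beta^2)} .$$
We will have $\epsilon_1\le1$.

Over the pair $(x,Z)$, the error exceeds $10^4\epsilon_1$ with probability at most $10^{-4}$. By Eq. (C2) and concavity, it does so at each shifted point with probability at most $e^2/100$. Also $\Pr[V_x(Z)>8]\le\frac14$. A union bound therefore gives a pair $(x,Z)$ with $V_x(Z)\le8$ and
$$|V_x(Z+jc^x)-q(j)|\le10^4\epsilon_1,\qquad j=0,\pm1,\pm2.\tag{C3}$$
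Here, by Eq. (3),
$$q(j)=f_x(\beta Z+j\beta c^x)=q_0+q_1j+\Gamma j^2,\qquad\Gamma=\beta^2\Delta^2\langle c,Qc\rangle .$$

All three coefficients are $O(1)$. For $q_0$, this follows from $0\le V_x(Z)\le8$. For $\Gamma$, use
$$\langle c,Qc\rangle=\Big|\sum_uh(u)c(u)\Big|^2-\sum_u|h(u)|^2c(u)^2,\tag{C4}$$
in which both terms are at most one. For $q_1$, use $q(\pm1)\ge-10^4\epsilon_1$.

*Step 3: positivity.* Evaluate a product in Eq. (4) at $s=\phi(\beta Z+j\beta c^x)$. Its logarithm has second derivative $O(\kappa w)$ in $j$. Meanwhile, $P$ varies by $O(\sqrt{w/N})=O(N^{-1/4})$ for $|j|\le2$. Hence
$$V_x(Z+jc^x)=e^{O(\kappa w+N^{-1/4})}E(j),\qquad E(j)=\sum_\alpha W'_\alpha e^{\theta_\alpha j},$$
with $W'_\alpha\ge0$ and real $\theta_\alpha$. By Eq. (C3), $|E(j)-q(j)|\le C(\epsilon_1+\kappa w)$ at the five points.

Cauchy–Schwarz, applied to $e^{\theta_\alpha}+e^{-\theta_\alpha}$, gives
$$[E(1)+E(-1)]^2-E(0)\,[E(2)+2E(0)+E(-2)]\le0 .$$
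The same expression for $q$ equals $(2q_0+2\Gamma)^2-q_0(4q_0+8\Gamma)=4\Gamma^2$. We conclude that
$$\beta^4\eta^2\le C\big(\epsilon+N^{-1/4}+e^{-1/(32\beta^2)}+\kappa w\big).$$
Choose $\beta$ small in terms of $\eta$, then $\epsilon$ small and $N$ large. Taking $d$ to be a sufficiently large multiple of $\log(2w)$ gives a contradiction.

**Part (c).** Let $b$ be $\mathrm{Re}\,\chi_k$ or $\mathrm{Im}\,\chi_k$. Then
$$f_x(b)-f_x(-b)=4m_0\Delta\sum_u(Q_u\star b)(x).$$
This has mean zero over $x$ because $k\ne0$, so $P(b)=P(-b)$. Also $F_x(b)=e^{O(\kappa N)}F_x(-b)$. For $\kappa N\le1$, Eq. (5) applied to both choices of $b$ yields $\eta\le C(\epsilon'+\kappa N)$. This is false for small $\epsilon$, large $N$, and $d=\lceil6\log N\rceil$. ∎

## Appendix D: Proof of Theorem 1

Case (I) follows from Eq. (A1), and the upper bound in case (II) follows from Proposition 1. It remains to find a witness for a filter at distance more than $\delta$ from every elementary filter.

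**Magnitude filters.** Put $\gamma=h(0)=\frac1N\sum_kg(k)$, so that $\|h\|^2\le\gamma$. The transform of $\mathrm{Re}\,h$ is $g_e(k)=[g(k)+g(-k)]/2$. There are three cases.

1. Suppose $\gamma>\delta^2/8$. We have $\hat Q_0=\gamma(g_e-\gamma)$ and $g_e(0)=1$. Since $g$ is far from the constant filter $1$, some $k$ has $g_e(k)\le1-\delta/2$. At one of these two frequencies, $|\hat Q_0|\ge\delta^3/32$. Apply Proposition 2(a).

2. Suppose $\gamma\le\delta^2/8$ and $B_\delta\ge\sqrt N$. Take
$$c=\frac1{B_\delta}\sum_{k:\,g(k)>\delta}\mathrm{Re}\,\chi_k .$$
Then $\frac1N\sum_k|\hat c(k)|\le1$, $\|c\|^2\le N/B_\delta$, and $\sum_uh(u)c(u)\ge\delta/2$. Equation (C4) gives $\langle c,Qc\rangle\ge\delta^2/8$. Apply Proposition 2(b) with $w=N/B_\delta$.

3. Suppose $\gamma\le\delta^2/8$ and $B_\delta<\sqrt N$. Since $g$ is far from $\mathbf 1_{\{k=0\}}$, some $k\ne0$ has $g(k)>\delta$. We have $\sum_uQ_u=\mathrm{Re}\,h-|h|^2$, whose transform at $k$ has modulus at least $\delta/2-\gamma\ge\delta/4$. Apply Proposition 2(c), and note that $\log(2N/B_\delta)\ge\frac12\log N$.

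**Phase filters.** Fix a small $\eta>0$. Every unit vector $c$ has $\frac1N\sum_k|\hat c(k)|\le1$. So Proposition 2(a), or Proposition 2(b) with $w=1$, gives the required bound $\Omega(N)$ unless
$$\|Q\|_{\rm op}\le\eta\qquad\text{and}\qquad|\hat Q_u(k)|\le\eta\quad\text{for all }u,k.\tag{D1}$$
We show that Eq. (D1) places $g$ within $O(\eta^{1/4})$ of the family (1). This is excluded once $\eta$ is small in terms of $\delta$.

The matrix $Q+\mathrm{diag}(|h|^2)=\mathrm{Re}(hh^\dagger)$ is positive semidefinite, with trace one and rank at most two. By Weyl's inequality, the two largest entries $\alpha\ge\beta$ of $|h|$ satisfy
$$1-2\eta\le\alpha^2+\beta^2\le1 .$$
Translating $h$ and multiplying it by a phase preserve both Eq. (D1) and the family (1). We may thus assume that $h(0)=\alpha\ge\frac12$ and $|h(v)|=\beta$ for some $v\ne0$.

Write $g=g_1+ig_2$, where $g_1$ and $g_2$ are the transforms of $\mathrm{Re}\,h$ and $\mathrm{Im}\,h$. Since $\hat Q_0=\alpha(g_1-\alpha)$, we have $g_1=\alpha+O(\eta)$. The identities $|g(k)|=|g(-k)|=1$ give $|g_1|^2+|g_2|^2=1$ and $\mathrm{Im}(g_1^*g_2)=0$. Hence
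$$|g_2|^2=\beta^2+O(\eta),\qquad\mathrm{Im}\,g_2=O(\eta).$$
If $\beta\le\eta^{1/4}$, then $g=1+O(\eta^{1/4})$, as required.

Otherwise, put $\beta'=\mathrm{Im}\,h(v)$. From $|Q(0,v)|\le\eta$ we get $\mathrm{Re}\,h(v)=O(\eta)$, so $\beta'^2=\beta^2-O(\eta^2)$. The row at $v$ has transform
$$\hat Q_v(k)=\mathrm{Re}\,h(v)\;g_1(k)+\beta'g_2(k)-\beta^2\chi_k(v)^* .$$
Thus $g_2(k)=\beta'\chi_k(v)^*+O(\eta/\beta)$, and consequently $\mathrm{Im}\,\chi_k(v)=O(\eta^{1/2})$ for every $k$.

This forces $2v=0$, since otherwise some character has $|\mathrm{Im}\,\chi_k(v)|\ge\frac12$. Therefore
$$g(k)=\alpha+i\beta'\chi_k(v)+O(\eta^{3/4}),\qquad\alpha^2+\beta'^2=1+O(\eta),$$
which is within $O(\eta^{3/4})$ of the family (1). ∎

## Appendix E: Gaussian Low-Pass

The upper bound in Theorem 2 is Proposition 1 with $B\le\min\{3\sigma,N\}$. For the lower bound, we start from an input that vanishes on a periodic set and hide small amplitudes there. Note that $h$ is real and even.

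**The background.** Let $R\ge2$ be the least power of two with $(1-1/R)^2\ge p^\star$, and assume $N\ge4R$. Put
$$H=\{y:y\equiv R/2\bmod R\},\qquad\psi=h\star(1-\mathbf 1_H).$$
Reflection splits $H$ into pairs $\{y,-y\}$. We have $\mathbf 1_H=\frac1R\sum_{r=0}^{R-1}(-1)^r\chi_{rN/R}$, and $g\le e^{-1/8}$ at the frequency $N/2$. Hence
$$\psi(x)\ge\frac1{10R}\quad\text{for all }x,\qquad\frac N4\le\|\psi\|^2\le N .\tag{E1}$$

**The perturbation.** Let $A\ge4R$ be a constant, chosen below. Let $L$ be the least power of two that is at least $\min\{N,AN/\sigma\}$. Then $4R\le L\le2AN/\sigma$, and $k_0=N/L\le\sigma$. Define
$$c(y)=\mathbf 1_H(y)\cos(2\pi y/L).$$
Partition $\mathbb Z_N$ into the cells $J_i=[iL,(i+1)L)\cup[-(i+1)L,-iL)$, with a single cell if $L=N$. Each $c_i=c\,\mathbf 1_{J_i}$ is even and sums to zero. Writing $i(x)$ for the cell of $x$, we claim that
$$\mathbb E_x|(h\star c_{i(x)})(x)|\ge\frac1{8R}.\tag{E2}$$

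The Fourier coefficient at $k_0$ gives $\mathbb E_x|(h\star c)(x)|\ge g(k_0)/(2R)\ge1/(4R)$. This proves the claim if $L=N$.

Otherwise, put $w=N/\sigma$, so that $L\ge Aw$. The sum of $g$ is $O(\sigma)$, and the sum of its absolute cyclic second differences is $O(1/\sigma)$. Summing by parts twice gives $|h(u)|\le C\min\{1/w,\,w/u^2\}$ for $|u|\le N/2$. Therefore
$$\mathbb E_x\big|\big(h\star(c-c_{i(x)})\big)(x)\big|\le\sum_u|h(u)|\min\Big\{1,\frac{|u|}L\Big\}\le C\sqrt{\frac wL}\le\frac C{\sqrt A}.$$
Choosing $A$ large proves Eq. (E2).

**The inputs.** Let $s=\sum_ir_ic_i$ with independent uniform signs $r_i$, and let $0<\Delta\le1$. Put $t_y=1$ outside $H$. Independently for each pair in $H$, put $t_y=t_{-y}=\Delta^2z$, where $z\sim\nu+s_y\tau$ as in Lemma 3.

The input $p=t/T$ is reflection-symmetric, and $p_{\rm succ}\ge(1-1/R)^2N/T$. By Markov's inequality, $T\le N$ except with probability $O(\Delta^2)$. When $T\le N$, the input is affordable.

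Apply Eq. (A2) around $\psi$ and average over $t$ at fixed $s$. The function $h\star\psi$ is constant on $H$ and $s$ sums to zero, so $\langle\psi,h\star s\rangle=0$. This leaves
$$N\,\mathbb Ep_g(x)=b_x+\frac{2N\Delta}{\|\psi\|^2}\Big(\int\sqrt z\,\mathrm d\tau\Big)\psi(x)\,(h\star s)(x)+e_x(s),\tag{E3}$$
where $b_x$ does not depend on $s$ and $\mathbb E_x|e_x(s)|=O(\Delta^2)$.

**The competitor.** Suppose that $N/(128d\Delta^2)$ samples suffice. As in Appendix B, supply them from Poisson counts, now with means $t_y/(32d\Delta^2)$. Since $T\ge N/2$, too few arrive with probability $O(d\Delta^2/N)$. The resulting output law $F_x(s)/N$ satisfies
$$\mathbb E_x|F_x(s)-N\,\mathbb Ep_g(x)|\le2\epsilon+C\Delta^2(1+d/N).$$

The total count on a pair is $\mathrm{Poi}(z/16d)$, and its division between the two sites does not depend on $z$. By Eq. (B1), flipping one sign $r_i$ therefore changes each $F_x$ by a factor $e^{O(\kappa L)}$.

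Given $x$, flip $r_{i(x)}$, and then average over $x$ and the signs. For $\kappa L\le1$, Eqs. (E1)–(E3) give
$$\Delta\le C_1\big[\epsilon+\Delta^2(1+d/N)+\kappa L\big]$$
for a constant $C_1$. Take $\Delta=4C_1\epsilon$, and take $d=O(\log(L/\epsilon))$ large enough that $\kappa L\le\epsilon$. Since $L\le N$, the middle term is $O(\epsilon^2\log(1/\epsilon))$, which is at most $\epsilon$ for small $\epsilon$. The inequality then reads $4\le3$.

This contradiction shows that
$$S(g;\epsilon)>\frac N{128d\Delta^2}\ge\frac N{C\epsilon^2\log(2N/\sigma\epsilon)} .\qquad∎$$
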